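\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\hJ}{\widehat J}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tp}{^{\intercal}}

\title{Successive Approximations with a Covariance Reservoir:\\
Global Convergence Rates for Non-convex Stochastic Control\\ with Lipschitz Dynamics}
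\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We construct a method of successive approximations (MSA) that converges to the global infimum of a stochastic optimal control problem without any convexity assumption. The control domain is an arbitrary compact set, and the diffusion may be controlled and degenerate. The data are continuous in the control, the dynamics are Lipschitz in the state, and the costs are locally Lipschitz with linearly growing constants. Each iteration solves one scalar linear backward equation and minimizes a second-order Hamiltonian pointwise. The iteration runs on an auxiliary system, which releases the requested covariance through a reservoir, and its output is converted into an admissible control of the original problem. After $m$ exact iterations, with parameters tuned to $m$, the cost is within $O(m^{-\alpha})$ of the infimum for any prescribed $\alpha<1/4$, and for $\alpha=1/4$ if the drift and the diffusion are bounded. If these two coefficients do not depend on the state and the costs have Lipschitz gradients, the error is $O(\sqrt{\log m/m})$ for almost every initial state. We also show that, on every non-convex compact control domain, the MSA of Ji and Xu can stall at a non-optimal control of an affine system with convex costs.

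\vspace{0.2cm}
\textbf{MSC2020 subject classification:} 93E20, 60H10, 60H30, 49M05

\section{Introduction}

The method of successive approximations (MSA), which goes back to Krylov and Chernous'ko \cite{KC}, treats an optimal control problem by repeating three operations. One solves the state equation, solves a linear backward equation for the adjoint processes, and minimizes a Hamiltonian pointwise. The hardest case for this method is a controlled diffusion coefficient combined with a non-convex control domain. There the maximum principle is only a necessary condition, and an iteration that satisfies it in the limit need not approach the optimal cost.

To describe what is known, consider the cost functional
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X^u(T))+\int_0^T f(t,X^u(t),u(t))\dd t\Big]
\end{equation}
and the state equation
\begin{equation}\label{state}
\mathrm dX^u(t)=b(t,X^u(t),u(t))\dd t+\sigma(t,X^u(t),u(t))\dd W(t),\qquad X^u(0)=x_0,
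\end{equation}
where $u$ takes values in a compact set $U\subset\R^k$. Write $J_*=\inf J$. Let $(p,q)$ and $P$ be the first- and second-order adjoint processes of Peng \cite{Peng} along $u$. Ji and Xu \cite{JX} minimize the function
\begin{equation}\label{peng}
v\longmapsto p\cdot b(t,x,v)+\langle q-P\sigma(t,x,u),\sigma(t,x,v)\rangle+\tfrac12\langle P,\sigma\sigma\tp(t,x,v)\rangle+f(t,x,v)
\end{equation}
over $U$ and insert the minimizer on a dyadic time interval. Their global convergence theorem \cite[Theorem 3.6]{JX} asserts that $J(u^m)\to J_*$ when the data are smooth, $\Phi$ is convex, and the first-order Hamiltonian is convex in the state and the control. It gives no rate. They obtain the rate $m^{-1/2}$ for systems with uncontrolled affine drift, diffusion $\sigma(t,u)$ and quadratic state costs \cite[Theorem 3.10]{JX}.

The first of these theorems is stated for arbitrary compact $U$, but it does not hold in that generality. For every non-convex compact $U$, Example \ref{ex} gives an affine system with convex costs on which the algorithm of \cite{JX} never leaves a non-optimal control. A global convergence theorem for non-convex domains therefore needs a change in the algorithm.

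Related work does not cover this situation. The modified MSA of \cite{KSS21,SS} and the mirror descent of \cite{KSSZ} are shown there to reach the global minimum under convexity assumptions. Ji and Liu \cite{JL} combine \eqref{peng} with a soft update on a convex domain and, under structural conditions, drive the defect in the maximum principle to zero. Policy iteration needs no convexity, and it converges exponentially when only the drift is controlled \cite{KSS20,PT}. For controlled diffusions, Possama\"i and Tangpi \cite{PT} require additional regularity. Miao \cite{Miao} requires uniform ellipticity and, in dimension greater than one, structural conditions on $\sigma\sigma\tp$. Deng, Wang, Yu and Zhang \cite{DWYZ} treat uniformly elliptic problems with entropy regularization. The probabilistic scheme of \cite{FTW} also evaluates a Hamiltonian pointwise, under a domination condition on the diffusion. Dynamic programming with piecewise constant controls converges at an algebraic rate without such conditions \cite{Krylov,JPR}, but each of its steps solves a separate linear equation for every action instead of minimizing a Hamiltonian.

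Our main contribution is an MSA whose output $u^m$ after $m$ iterations satisfies
\begin{equation}\label{intro1}
0\leqslant J(u^m)-J_*\leqslant Cm^{-\alpha}
\end{equation}
for all large $m$ and every initial guess (Theorem \ref{thm-main}). Here $\alpha<1/4$ is arbitrary, and $\alpha=1/4$ is allowed when $b$ and $\sigma$ are bounded. Only the Lipschitz and continuity conditions of Assumption \ref{A1} are used. Compared with \cite[Theorem 3.6]{JX}, this removes all convexity and differentiability assumptions and adds a rate. Neither ellipticity nor the existence of an optimal control is needed. If $b=b_1(t)x+b_2(t,u)$, $\sigma=\sigma(t,u)$ and the costs have Lipschitz gradients in $x$, then for almost every $x_0$ we obtain
\begin{equation}\label{intro2}
0\leqslant J(u^m)-J_*\leqslant C\sqrt{\log m/m}
\end{equation}
(Theorem \ref{thm-fast} and Remark \ref{rem-ae}). Thus, up to a logarithm, the linear-quadratic rate of \cite{JX} extends to controlled drifts and non-convex costs. As in \cite{JX}, all equations and pointwise minimizations are taken to be solved exactly. The parameters depend on $m$, and the count $m$ does not include the final conversion described below.

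The idea is to let the control act on the covariance through a drift. The requested covariance is paid into a matrix-valued reservoir, and the state diffuses at a rate fixed by the reservoir level. We add a small noise to the state and to the reservoir, so that all controls induce equivalent laws. One scalar linear backward stochastic differential equation (BSDE) then produces a vector $p$ and a symmetric matrix $P$, which are the marginal costs of drift and of covariance. They replace Peng's adjoint processes. The function to be minimized is a regularization of \eqref{peng} without its second term, and the resulting change of cost has no remainder. Finally, a Gaussian coupling converts controls of the auxiliary system into controls of \eqref{state} and back, with an explicit loss.

Several ingredients come from earlier work. On the auxiliary system the iteration is policy iteration in the weak formulation, and our contraction estimate follows \cite{KSS20,PT}. Moving the control into an additional state variable that is steered by a change of measure is the idea of control randomization \cite{KP}, where a jump process is used. Our slack variables are a penalized form of Krylov's shaking of the coefficients \cite{Krylov}, and each step of the coupling is a Kalman-type update. The reservoir system and the error estimate of Proposition \ref{prop-error} are, to our knowledge, new.

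Section 2 formulates the problem and introduces the auxiliary system and its adjoint equation. Section 3 proves the error estimate, states the algorithm, establishes \eqref{intro1} and \eqref{intro2}, and ends with the example.

\section{Preliminaries}

\subsection{Basic settings}

For matrices we write $\langle A,B\rangle=\operatorname{tr}(AB\tp)$ and $|A|^2=\langle A,A\rangle$. The space $\mathbb S^n$ of symmetric matrices carries this scalar product, and $A^\dagger$ is the Moore--Penrose inverse. Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $\mathbb F$. The set $\mathcal U[0,T]$ of admissible controls consists of the $\mathbb F$-progressive processes with values in the nonempty compact set $U$. For a process $X$ on any probability space, put
\[
\|X\|_*=\sup_{t\leqslant T}\big(\E|X(t)|^2\big)^{1/2}.
\]

A \emph{seed} is a uniform random variable independent of $W$. A \emph{randomized control} is an element $u$ of $\mathcal U[0,T]$ that depends measurably on a seed, and $\overline J(u)$ is its cost averaged over the seed.

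We use grids $t_i=ih$, $0\leqslant i\leqslant M$, where $h=T/M$ and $M$ is a power of $2$. We write $\lfloor t\rfloor$ for the last grid point not exceeding $t$. A process is \emph{simple with respect to $W$} if, for some grid, it is constant on each $[t_i,t_{i+1})$ with a value that is a Borel function of $W(t_1),\dots,W(t_i)$. It keeps its last value at $T$. If the filtration also contains an initial variable $\chi$, the values may depend on $\chi$ too. Every progressive process with values in a compact set is an $L^2$-limit of simple processes with values in the same set. Indeed, vector-valued simple processes are dense, and a Borel nearest-point map at most doubles the error.

\subsection{Problem formulation}

We minimize \eqref{cost} over $\mathcal U[0,T]$, subject to \eqref{state} in $\R^n$.

\begin{assumption}\label{A1}
The functions $b,\sigma,f,\Phi$ are Borel, and $b,\sigma,f$ are continuous in $u$. There is $L\geqslant1$ such that, for all $t,x,y,u$,
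\begin{align*}
|b(t,0,u)|+|\sigma(t,0,u)|+|f(t,0,u)|+|\Phi(0)|&\leqslant L,\\
|b(t,x,u)-b(t,y,u)|+|\sigma(t,x,u)-\sigma(t,y,u)|&\leqslant L|x-y|,\\
|f(t,x,u)-f(t,y,u)|+|\Phi(x)-\Phi(y)|&\leqslant L(1+|x|+|y|)|x-y|.
\end{align*}
\end{assumption}

This assumption is in force throughout. It follows from \cite[Assumption 2.1]{JX} together with continuity in $u$, which is used there to select minimizers. Unless stated otherwise, $C$ denotes a constant that depends only on $n,d,T,L,x_0$.

Standard estimates give
\begin{equation}\label{moments}
\sup_{u\in\mathcal U[0,T]}\E\sup_{t\leqslant T}|X^u(t)|^r<\infty\qquad\text{for every }r\geqslant2.
\end{equation}
For a measurable process $X$ and a $U$-valued process $u$ on a common space, set
\[
\cC(X,u)=\E\Big[\Phi(X(T))+\int_0^Tf(t,X(t),u(t))\dd t\Big].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{costlip}
|\cC(X',u)-\cC(X,u)|\leqslant C\big(1+\|X\|_*+\|X'-X\|_*\big)\|X'-X\|_*.
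\end{equation}

The auxiliary problem has four parameters,
\begin{equation}\label{params}
0<\eps\leqslant\delta\leqslant1,\qquad 0\leqslant\kappa\leqslant1,\qquad\rho\geqslant1.
\end{equation}
Its actions are the triples $w=(u,\beta,\gamma)$ in the compact set
\[
\mathbb U=U\times\{\beta\in\R^n:|\beta|\leqslant\rho\}\times\{\gamma\in\R^{n\times d}:|\gamma|\leqslant\rho\}.
\]
The slack variables $\beta$ and $\gamma$ stand for the drift and the diffusion coefficient. Their mismatch and the running cost are
\[
\pi(t,x,w)=|\beta-b(t,x,u)|^2+|\gamma-\sigma(t,x,u)|^2,\qquad \ell(t,x,w)=f(t,x,u)+\delta^{-1}\pi(t,x,w).
\]
Note that
\begin{equation}\label{pilip}
\pi(t,x',w)\leqslant2\pi(t,x,w)+2L^2|x'-x|^2.
\end{equation}
Let $\Pi$ be the projection of $\mathbb S^n$ onto the convex set $\mathcal K=\{A:0\leqslant A\leqslant I_n\}$; it clips the eigenvalues to $[0,1]$. Put $\Lambda(A)=\rho^2\Pi(A)$.

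An \emph{auxiliary control} is a progressive $\mathbb U$-valued process $w$ on any filtered probability space that carries a standard Brownian motion $B=(B^0,B^1,B^2)$ in $\R^n\times\mathbb S^n\times\R^n$ and a vector $\chi\sim N(0,I_n)$ known at time $0$. Its state $(\hX,A)$ is the unique solution of
\begin{equation}\label{aux}
\left\{
\begin{aligned}
\mathrm d\hX&=\beta\dd t+\eps\dd B^0+\Lambda(A)^{1/2}\dd B^2,&\hX(0)&=x_0+\sqrt\kappa\,\chi,\\
\mathrm dA&=\eps^{-1}\big(\gamma\gamma\tp-\Lambda(A)\big)\dd t+\mathrm dB^1,&A(0)&=0,
\end{aligned}\right.
\end{equation}
and its cost is
\[
\hJ(w)=\E\Big[\Phi(\hX(T))+\int_0^T\ell(t,\hX(t),w(t))\dd t\Big].
\]
The process $A$ is the reservoir. The next lemma shows that the total covariance released differs from the total requested by $O(\eps)$, however irregular the control is.

\begin{lemma}\label{lem-res}
There is $c_0>0$, depending only on $n$ and $T$, such that for every auxiliary control the variable
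\[
G=\eps^{-1}\sup_{t\leqslant T}\Big|\int_0^t\big(\gamma\gamma\tp-\Lambda(A)\big)\dd s\Big|
\]
satisfies $\mathbb P(G>z)\leqslant Ce^{-c_0z^2}$ for all $z\geqslant0$.
\end{lemma}

\begin{proof}
Let $\Psi(A)=(1+|A-\Pi(A)|^2)^{1/2}$. Its gradient $(A-\Pi(A))/\Psi(A)$ is bounded by $1$. The gradient is also $1$-Lipschitz, because $A\mapsto A-\Pi(A)$ and $y\mapsto y/\sqrt{1+|y|^2}$ are. Since $\rho^{-2}\gamma\gamma\tp\in\mathcal K$, the variational inequality for the projection gives
\[
\langle\nabla\Psi(A),\gamma\gamma\tp-\Lambda(A)\rangle\leqslant0.
\]
Apply It\^o's formula to mollifications of $\Psi$, whose gradients converge uniformly and whose Laplacians are at most $n^2$. In the limit,
\[
\Psi(A(t))\leqslant1+\tfrac12n^2T+\int_0^t\langle\nabla\Psi(A),\mathrm dB^1\rangle.
\]
The martingale on the right has quadratic variation at most $T$. Moreover $|A|\leqslant\Psi(A)+\sqrt n$ and $G=\sup_t|A(t)-B^1(t)|$. The exponential martingale inequality completes the proof.
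\end{proof}

The algorithm works on one reference space. It carries a probability $\Q$, a standard Brownian motion $R=(R^0,R^1,R^2)$ in $\R^n\times\mathbb S^n\times\R^n$, an independent $\chi\sim N(0,I_n)$, and the augmented filtration that they generate. Let $\mathcal W$ be the set of progressive $\mathbb U$-valued processes on this space, and let
\begin{equation}\label{ref}
\mathrm d\hX=\eps\dd R^0+\Lambda(A)^{1/2}\dd R^2,\qquad \mathrm dA=-\eps^{-1}\Lambda(A)\dd t+\mathrm dR^1,
\end{equation}
with the initial values of \eqref{aux}. Put
\[
\theta(w)=\eps^{-1}(\beta,\gamma\gamma\tp,0),\qquad\text{so that}\qquad|\theta(w)|\leqslant\Theta:=\sqrt2\,\rho^2/\eps.
\]
For $w\in\mathcal W$, Girsanov's theorem gives a probability $\Q^w$, with density in every $L^r(\Q)$, $r<\infty$, under which $B=R-\int_0^\cdot\theta(w)\dd t$ is a Brownian motion. Under $\Q^w$, system \eqref{ref} is \eqref{aux}. In this way each $w\in\mathcal W$ is an auxiliary control.

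Define the Hamiltonian
\begin{equation}\label{ham}
\cH_\delta(t,x,p,P,w)=p\cdot\beta+\tfrac12\langle P,\gamma\gamma\tp\rangle+\ell(t,x,w).
\end{equation}
The adjoint equation of $w\in\mathcal W$ is the scalar linear BSDE
\begin{equation}\label{adj}
\left\{
\begin{aligned}
\mathrm dY^w&=-\cH_\delta(t,\hX,p^w,P^w,w)\dd t+\eps\,p^w\cdot\mathrm dR^0+\tfrac\eps2\langle P^w,\mathrm dR^1\rangle+r^w\cdot\mathrm dR^2,\\
Y^w(T)&=\Phi(\hX(T)).
\end{aligned}\right.
\end{equation}
In terms of $Z=(\eps p,\frac\eps2P,r)$, its driver is $\theta(w)\cdot Z+\ell(t,\hX,w)$. For the analysis we also use the solution $(\overline Y,\overline Z)$ of the BSDE with the same terminal value and the driver
\[
F(t,Z)=\min_{w\in\mathbb U}\{\theta(w)\cdot Z+\ell(t,\hX(t),w)\}.
\]
Both drivers are $\Theta$-Lipschitz in $Z$, and $\hX$ has all moments. Hence both equations have unique solutions with $\E^\Q[\sup_t|Y|^2+\int_0^T|Z|^2\dd t]<\infty$ \cite{EPQ}. Put $\hJ_*=\E^\Q\overline Y(0)$.

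\begin{lemma}\label{lem-id}
For $w,w'\in\mathcal W$ we have $\hJ(w)=\E^\Q Y^w(0)$ and
\begin{equation}\label{exact}
\hJ(w')-\hJ(w)=\E^{\Q^{w'}}\int_0^T\big[\cH_\delta(t,\hX,p^w,P^w,w')-\cH_\delta(t,\hX,p^w,P^w,w)\big]\dd t.
\end{equation}
Every auxiliary control, on any space, has cost at least $\hJ_*$.
\end{lemma}

\begin{proof}
Let $(Y,Z)$ be one of the solutions above, and let $D(t)$ be the value of its driver. Substitute $\mathrm dR=\mathrm dB+\theta(w')\dd t$ in its equation. The integral $\int Z\cdot\mathrm dB$ is a $\Q^{w'}$-martingale, because $(\int|Z|^2\dd t)^{1/2}$ and the density both lie in $L^2(\Q)$. The two measures agree at time $0$. Thus
\[
\hJ(w')-\E^\Q Y(0)=\E^{\Q^{w'}}\int_0^T\big[\theta(w')\cdot Z+\ell(t,\hX,w')-D\big]\dd t.
\]
Taking $Y=Y^w$ gives the first two assertions. For $Y=\overline Y$ the integrand is nonnegative.

For an auxiliary control $w'$ on another space, change the measure so that $R=B+\int\theta(w')\dd t$ is a Brownian motion. Then $(\hX,A)$ solves \eqref{ref}. Define $(\overline Y,\overline Z)$ in the filtration of $(\chi,R)$ and repeat the computation.
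\end{proof}

\begin{remark}\label{rem-static}
For fixed $u$, the minimization of \eqref{ham} in $\beta$ and in $\gamma$ is a quadratic problem on a ball. If $I_n+\frac\delta2P>0$ and the two constraints are inactive, the minimum equals
\[
p\cdot b(t,x,u)+\tfrac12\big\langle P(I_n+\tfrac\delta2P)^{-1},\sigma\sigma\tp(t,x,u)\big\rangle+f(t,x,u)-\tfrac\delta4|p|^2.
\]
The remaining minimization over $U$ is then of the type \eqref{peng}.
\end{remark}

\section{The algorithm}

We first bound the suboptimality in the original problem by the suboptimality in the auxiliary one. We then state the algorithm and derive its rates.

\subsection{An error estimate behind the algorithm}

The effect of the bound $\rho$ is measured by
\[
\tau(\rho)^2=\sup_{u\in\mathcal U[0,T]}\E\int_0^T\Big[\big((|b(t,X^u,u)|-\rho)^+\big)^2+\big((|\sigma(t,X^u,u)|-\rho)^+\big)^2\Big]\dd t.
\]
It vanishes if $|b|,|\sigma|\leqslant\rho$. In general, \eqref{moments} gives $\tau(\rho)\leqslant C_r\rho^{-r}$ for every $r>0$. Lemma \ref{lem-transfer} below assigns to each $w\in\mathcal W$ a randomized control $\mathcal Rw$ of the original problem.

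\begin{proposition}\label{prop-error}
There is $\delta_0>0$, depending only on $n,d,T,L,x_0$, with the following property. If $\kappa=0$ and $\delta=\sqrt\eps\leqslant\delta_0$, then for every $\rho\geqslant1$ and every $w\in\mathcal W$,
\begin{equation}\label{error}
\overline J(\mathcal Rw)-J_*\leqslant\hJ(w)-\hJ_*+C\big(\delta+\delta^{-1}\tau(\rho)^2\big).
\end{equation}
\end{proposition}

The proof rests on a coupling. It lets one martingale imitate another, without anticipation, when their cumulative covariances are close. Their instantaneous covariances may be far apart.

\begin{lemma}\label{lem-couple}
Let $\mathcal A_0\subset\dots\subset\mathcal A_M$ be $\sigma$-fields. Let $e_0\sim N(0,\kappa I_n)$, $\xi_1,\dots,\xi_M\sim N(0,hI_{d_1})$ and a uniform variable $\zeta$ be independent of each other and of $\mathcal A_M$. For $0\leqslant i<M$, let $\phi_i$ and $\psi_i$ be bounded $\mathcal A_i\otimes\mathcal B((\R^{d_2})^i)$-measurable functions with values in $\R^{n\times d_1}$ and $\R^{n\times d_2}$. Then there are independent $\eta_1,\dots,\eta_M\sim N(0,hI_{d_2})$, jointly independent of $\mathcal A_M$, with the following properties.
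\begin{enumerate}
\item[(i)] The vector $\eta_i$ is measurable with respect to $\mathcal A_i\vee\sigma(e_0,\zeta,\xi_1,\dots,\xi_i)$.
\item[(ii)] Evaluate $\phi_j,\psi_j$ at $(\eta_1,\dots,\eta_j)$, and put
\[
\Delta_i=h\sum_{j<i}(\phi_j\phi_j\tp-\psi_j\psi_j\tp),\qquad g=\max_{i\leqslant M}|\Delta_i|,\qquad\mathcal G_i=\mathcal A_M\vee\sigma(\eta_1,\dots,\eta_i).
\]
Then $e_0+\sum_{j<i}(\phi_j\xi_{j+1}-\psi_j\eta_{j+1})=e_i-N_i$, where
\[
\E[e_i\mid\mathcal G_i]=0,\qquad\E|e_i|^2\leqslant2n\,\E(\kappa\vee g),\qquad\E|N_i|^2\leqslant n\,\E(g-\kappa)^+.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
From $\zeta$ generate independent standard normal vectors $z_i\in\R^n$ and $z_i'\in\R^{d_2}$. Put
\[
g_i=\kappa\vee\max_{j\leqslant i}|\Delta_j|,\qquad D_i=\Delta_i+g_iI_n,
\]
so that $0\leqslant D_i\leqslant2g_iI_n$. We construct $(\eta_i,e_i)$ recursively so that, given $\mathcal G_i$, the vector $e_i$ has law $N(0,D_i)$. This holds for $i=0$.

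Once $\eta_1,\dots,\eta_i$ are known, $\phi_i$, $\psi_i$, $g_{i+1}$ and $D_{i+1}$ are determined and $\mathcal G_i$-measurable. Set $\Sigma=D_{i+1}+h\psi_i\psi_i\tp$ and
\begin{align*}
e'&=e_i+\phi_i\xi_{i+1}+(g_{i+1}-g_i)^{1/2}z_{i+1},\\
\eta_{i+1}&=h\psi_i\tp\Sigma^\dagger e'+\big(hI_{d_2}-h^2\psi_i\tp\Sigma^\dagger\psi_i\big)^{1/2}z'_{i+1},\\
e_{i+1}&=e'-\psi_i\eta_{i+1}.
\end{align*}
Since $\Sigma\geqslant h\psi_i\psi_i\tp$, the range of $\psi_i$ lies in that of $\Sigma$, and $h\psi_i\tp\Sigma^\dagger\psi_i\leqslant I_{d_2}$. So the square root exists.

The triple $(\xi_{i+1},z_{i+1},z'_{i+1})$ is independent of $\mathcal G_i\vee\sigma(e_i)$. Hence, given $\mathcal G_i$, the pair $(e',\eta_{i+1})$ is centered Gaussian, with
\begin{gather*}
\operatorname{Cov}(e')=D_i+h\phi_i\phi_i\tp+(g_{i+1}-g_i)I_n=\Sigma,\\
\operatorname{Cov}(\eta_{i+1})=hI_{d_2},\qquad\operatorname{Cov}(\eta_{i+1},e')=h\psi_i\tp.
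\end{gather*}
It follows that, given $\mathcal G_i$, the vectors $\eta_{i+1}$ and $e_{i+1}$ are independent with laws $N(0,hI_{d_2})$ and $N(0,D_{i+1})$. This completes the induction and shows that $\eta_{i+1}$ is independent of $\mathcal G_i$. Property (i) is clear from the formulas.

The identity in (ii) holds with $N_i=\sum_{j<i}(g_{j+1}-g_j)^{1/2}z_{j+1}$. The vector $z_{j+1}$ is independent of its coefficient and of the earlier terms, so $\E|N_i|^2=n\E(g_i-\kappa)$. Finally, $\E|e_i|^2=\E\operatorname{tr}D_i\leqslant2n\E g_i$.
\end{proof}

We apply this lemma in both directions. For a $\mathbb U$-valued process $w=(u,\beta,\gamma)$ that is simple with respect to $W$, and may depend on a seed, put
\[
S^w(t)=x_0+\int_0^t\beta\dd s+\int_0^t\gamma\dd W.
\]
Define $\bar\eps>0$ by $\bar\eps^{\,2}=\eps^2+\eps\exp(-c_0\kappa^2/\eps^2)$. For processes $X',X'',w$ on a common space, write $X'\preceq_wX''$ if there are processes $\Xi$ and $e$ such that
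\begin{equation}\label{prec}
\begin{gathered}
\E[e(t)\mid\Xi(t),w(t)]=0\quad\text{for all }t,\qquad\|e\|_*^2\leqslant C(\kappa+\eps),\\
\|X'-\Xi\|_*+\|X''-\Xi-e\|_*\leqslant C\bar\eps.
\end{gathered}
\end{equation}
Since $\bar\eps^{\,2}\leqslant2\eps$, this implies
\begin{equation}\label{close}
\|X'-X''\|_*^2\leqslant C(\kappa+\eps).
\end{equation}

\begin{lemma}\label{lem-transfer}
Let the parameters satisfy \eqref{params}.
\begin{enumerate}
\item[(a)] For every $w\in\mathcal W$ there is a simple $w^h=(u,\beta,\gamma)\in\mathcal W$ with $\hJ(w^h)\leqslant\hJ(w)+\eps$ and the following property. From $W$ and a seed one can build a copy of $(\hX,w^h)$, with its law under $\Q^{w^h}$, such that $w^h$ is simple with respect to $W$ for each value of the seed, and
\[
\hX\preceq_{w^h}S^{w^h}+y,
\]
where $y\sim N(0,2\kappa I_n)$ is a function of the seed. We denote the resulting randomized control $u$ by $\mathcal Rw$.
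\item[(b)] Let $w$ be $\mathbb U$-valued and simple with respect to $W$. There is a space carrying a copy of $W$ on which the same function $w$ of this copy is an auxiliary control, and its state satisfies $S^w\preceq_w\hX$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any auxiliary control, $\E|A(t)-A(s)|^2\leqslant C'|t-s|$, where $C'$ depends on $\eps$ and $\rho$ but not on the control. The map $\Lambda$ is Lipschitz, and the matrix square root is $\frac12$-H\"older. So there is $h_0>0$, independent of the control, such that for $h\leqslant h_0$,
\begin{equation}\label{mesh}
n\rho^2h+\E\int_0^T\Big(|\Lambda(A(t))-\Lambda(A(\lfloor t\rfloor))|+|\Lambda(A(t))^{1/2}-\Lambda(A(\lfloor t\rfloor))^{1/2}|^2\Big)\dd t\leqslant\eps^2.
\end{equation}
We refine every grid so that $h\leqslant h_0$. In both applications of Lemma \ref{lem-couple}, the matrices $\phi_i,\psi_i$ will be $\gamma(t_i)$ and $\Lambda(A(t_i))^{1/2}$ in some order. By \eqref{mesh}, $g$ is then at most $\eps G$ plus a nonnegative variable of mean at most $\eps^2$. Lemma \ref{lem-res} therefore gives
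\begin{equation}\label{eN}
\E|e_i|^2\leqslant C(\kappa+\eps),\qquad\E|N_i|^2\leqslant n\eps^2+C\eps\int_{\kappa/\eps}^\infty e^{-c_0z^2}\dd z\leqslant C\bar\eps^{\,2}.
\end{equation}

(a) Approximate $w$ in $L^2(\mathrm dt\otimes\Q)$ by $\mathbb U$-valued processes that are simple with respect to $(\chi,R)$. Their Girsanov densities converge in probability and are bounded in $L^4(\Q)$, so they converge in $L^2(\Q)$. Their pathwise costs converge in $L^2(\Q)$ by dominated convergence. We can thus choose $w^h$ with $\hJ(w^h)\leqslant\hJ(w)+\eps$. The recursion
\[
R(t_{i+1})-R(t_i)=B(t_{i+1})-B(t_i)+h\,\theta(w^h(t_i))
\]
shows that $w^h$ is also simple with respect to $(\chi,B)$. Hence $w^h(t_i)$ and $A(t_i)$ are measurable functions of $\chi$, $B^0$, $B^1$ and the first $i$ increments of $B^2$.

From the seed generate independent copies of $\chi$, $B^0$, $B^1$, $e_0$, $\zeta$ and of $M$ Brownian bridges. Apply Lemma \ref{lem-couple} with
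\[
\mathcal A_i=\sigma(\chi,B^0,B^1),\quad\xi_i=W(t_i)-W(t_{i-1}),\quad\phi_i=\gamma(t_i),\quad\psi_i=\Lambda(A(t_i))^{1/2},
\]
where $\phi_i,\psi_i$ are regarded as functions of the increments of $B^2$. Let $B^2$ have the increments $\eta_i$, and fill it in with the bridges. Then $(\chi,B)$ has the correct law, and so does its functional $(\hX,A,w^h)$. By Lemma \ref{lem-couple}(i), $w^h(t_i)$ is a function of the seed and of $W(t_1),\dots,W(t_i)$.

Put $y=\sqrt\kappa\chi+e_0$. For $\lfloor t\rfloor=t_i$, put $e(t)=e_i$ and
\[
\Xi(t)=x_0+\sqrt\kappa\chi+\int_0^t\beta\dd s+\sum_{j<i}\psi_j\eta_{j+1}.
\]
The pair $(\Xi(t),w^h(t))$ is $\mathcal G_i$-measurable. By \eqref{aux} and \eqref{mesh}, $\|\hX-\Xi\|_*\leqslant C\eps$. Also,
\[
S^{w^h}(t)+y-\Xi(t)-e(t)=-N_i+\gamma(t_i)(W(t)-W(t_i)).
\]
Together with \eqref{mesh} and \eqref{eN}, this proves \eqref{prec}.

(b) Take independent $\chi$, $B$, $\zeta$ and Brownian bridges. Use the filtration generated by $B$, with $\chi$ and $\zeta$ known at time $0$. Apply Lemma \ref{lem-couple} with $e_0=\sqrt\kappa\chi$ and
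\[
\mathcal A_i=\sigma(B^1(s):s\leqslant t_i),\quad\xi_i=B^2(t_i)-B^2(t_{i-1}),\quad\phi_i=\Lambda(A(t_i))^{1/2},\quad\psi_i=\gamma(t_i).
\]
Here $\gamma$, and through the second line of \eqref{aux} also $A$, are regarded as functions of the increments of $W$. Let $W$ have the increments $\eta_i$, and fill it in with the bridges. Then $W$ is a Brownian motion in its own filtration. By Lemma \ref{lem-couple}(i), $w$ is adapted to the filtration chosen above, so it is an auxiliary control.

For $\lfloor t\rfloor=t_i$, put $e(t)=e_i$ and $\Xi(t)=x_0+\int_0^t\beta\dd s+\sum_{j<i}\psi_j\eta_{j+1}$. Again $(\Xi(t),w(t))$ is $\mathcal G_i$-measurable, and $\|S^w-\Xi\|_*\leqslant\eps$. Finally,
\[
\hX(t)-\Xi(t)-e(t)=-N_i+\eps B^0(t)+\int_0^t\Lambda(A)^{1/2}\dd B^2-\sum_{j<i}\phi_j\xi_{j+1},
\]
whose $L^2$-norm is at most $C\bar\eps$ by \eqref{mesh} and \eqref{eN}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-error}]
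We first bound the cost of $u=\mathcal Rw$. Use Lemma \ref{lem-transfer}(a), where now $y=0$, and put $a=\E\int_0^T\pi(t,\hX,w^h)\dd t$. Subtract the equations for $X^u$ and $S^{w^h}$. Gronwall's lemma, followed by \eqref{pilip} and \eqref{close}, gives
\[
\|X^u-S^{w^h}\|_*^2\leqslant C\,\E\int_0^T\pi(t,S^{w^h},w^h)\dd t\leqslant C(a+\eps).
\]
Thus $\|X^u-\hX\|_*^2\leqslant C(a+\eps)$. Since $\|X^u\|_*\leqslant C$, estimate \eqref{costlip} yields
\[
\overline J(u)=\cC(X^u,u)\leqslant\cC(\hX,u)+C(\sqrt a+a+\delta).
\]
By Young's inequality, the last term is at most $a/\delta+C\delta$ if $\delta_0$ is small enough. As $\cC(\hX,u)+a/\delta=\hJ(w^h)$, we obtain
\begin{equation}\label{one}
\overline J(\mathcal Rw)\leqslant\hJ(w)+C\delta.
\end{equation}

Next we bound $\hJ_*$. Fix $v\in\mathcal U[0,T]$, and write $X=X^v$ and $\tau=\tau(\rho)$. Form the $\mathbb U$-valued process consisting of $v$ and of the projections of $b(t,X,v)$ and $\sigma(t,X,v)$ onto the balls of radius $\rho$. By continuity in the control and dominated convergence, it has a simple approximation $w'=(u',\beta',\gamma')$ with
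\begin{equation}\label{approx}
\cC(X,u')\leqslant J(v)+\eps,\quad\E\int_0^T\pi(t,X,w')\dd t\leqslant\tau^2+\eps^2,\quad\|S^{w'}-X\|_*\leqslant C(\tau+\eps).
\end{equation}
Apply Lemma \ref{lem-transfer}(b) to $w'$, and define $X$ from the copy of $W$. By \eqref{close}, $\|\hX-X\|_*\leqslant C(\tau+\delta)$. Lemma \ref{lem-id}, \eqref{costlip} and \eqref{pilip} now give
\[
\hJ_*\leqslant\hJ(w')\leqslant J(v)+C(\tau+\delta)+C\delta^{-1}(\tau^2+\delta^2)\leqslant J(v)+C(\delta+\delta^{-1}\tau^2).
\]
Take the infimum over $v$ and add \eqref{one}.
\end{proof}

\subsection{Construction and convergence of the algorithm}

By \eqref{exact}, replacing $w$ by a pointwise minimizer of $\cH_\delta$ on any set of times cannot increase $\hJ$. We may therefore do so on the whole interval, and no step size has to be chosen. The function $\cH_\delta$ is Borel, and it is continuous in $w$ on the compact set $\mathbb U$. Hence a minimizer can be selected as a Borel function of $(t,x,p,P)$ \cite[Theorem 18.19]{AB}.

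\begin{algo}[Successive approximations with a covariance reservoir]\label{alg}
\leavevmode
\begin{enumerate}
\item Choose the number $m$ of iterations, parameters satisfying \eqref{params}, and any $w^0\in\mathcal W$.
\item For $j=0,\dots,m-1$, solve \eqref{adj} with $w=w^j$ to obtain $(p^j,P^j)$, and select
\[
w^{j+1}(t)\in\operatorname*{arg\,min}_{w\in\mathbb U}\cH_\delta(t,\hX(t),p^j(t),P^j(t),w),\qquad t\in[0,T].
\]
\item Form $\mathcal Rw^m$ as in Lemma \ref{lem-transfer}(a). Fix a seed at which its cost is at most $\overline J(\mathcal Rw^m)$, and return the corresponding control $u^m\in\mathcal U[0,T]$.
\end{enumerate}
\end{algo}

If the seed in Step 3 is drawn at random instead, the bounds below hold in expectation.

\begin{theorem}\label{thm-conv}
Under Assumption \ref{A1}, the sequence $\hJ(w^j)$ is nonincreasing, and
\begin{equation}\label{geom}
0\leqslant\hJ(w^m)-\hJ_*\leqslant C\,2^{-m/2}\exp\big(36T\rho^4/\eps^2\big),\qquad m\geqslant1.
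\end{equation}
In particular, the right-hand side is at most $Ce^{-m/11}$ if
\begin{equation}\label{epsm}
\eps=12\rho^2\sqrt{T/m}.
\end{equation}
\end{theorem}

\begin{proof}
Monotonicity and the lower bound follow from Lemma \ref{lem-id}. Let $(Y^j,Z^j)$ solve \eqref{adj} for $w^j$, and put $y^j=Y^j-\overline Y$ and $z^j=Z^j-\overline Z$. By the choice of $w^{j+1}$, the driver of $y^{j+1}$ is
\[
\theta(w^{j+1})\cdot(Z^{j+1}-Z^j)+F(t,Z^j)-F(t,\overline Z).
\]
Its absolute value is at most $\Theta|z^{j+1}|+2\Theta|z^j|$. Put $\lambda=18\Theta^2=36\rho^4/\eps^2$ and $a_j=\E^\Q\int_0^Te^{\lambda t}|z^j|^2\dd t$. By Young's inequality,
\[
2|y^{j+1}|\big(\Theta|z^{j+1}|+2\Theta|z^j|\big)\leqslant\lambda|y^{j+1}|^2+\tfrac12|z^{j+1}|^2+\tfrac14|z^j|^2.
\]
Since $y^{j+1}(T)=0$, It\^o's formula for $e^{\lambda t}|y^{j+1}|^2$ gives
\[
\E^\Q|y^{j+1}(0)|^2+\tfrac12a_{j+1}\leqslant\tfrac14a_j.
\]
Consequently $\E^\Q|y^m(0)|^2\leqslant2^{-m}a_0$.

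It remains to bound $a_0$. The drivers of $Y^0$ and $\overline Y$ are bounded in absolute value by $\Theta|Z|+\ell^*$, where $\ell^*=C\delta^{-1}(\rho^2+|\hX|^2)$. By \eqref{ref}, $\E^\Q|\hX(t)|^4\leqslant C\rho^4$. As $\lambda\geqslant2\Theta^2+1$, the same use of It\^o's formula for $Y^0$ and for $\overline Y$ yields
\[
a_0\leqslant Ce^{\lambda T}\,\E^\Q\Big[\Phi(\hX(T))^2+\int_0^T(\ell^*)^2\dd t\Big]\leqslant Ce^{\lambda T}\rho^4\delta^{-2}\leqslant Ce^{2\lambda T}.
\]
The last step uses $\delta\geqslant\eps$. Since $\hJ(w^m)-\hJ_*=\E^\Q y^m(0)$, this proves \eqref{geom}. Under \eqref{epsm} we have $\lambda T=m/4$, and $\frac12\log2-\frac14>\frac1{11}$.
\end{proof}

\subsection{Near-optimality and convergence rate}

We now combine the two estimates.

\begin{theorem}\label{thm-main}
Let Assumption \ref{A1} hold, and let $0<\alpha<1/4$. Run Algorithm \ref{alg} with
\[
\rho=m^{1/4-\alpha},\qquad\eps=12\rho^2\sqrt{T/m},\qquad\delta=\sqrt\eps,\qquad\kappa=0.
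\]
There are $C_1$ and $m_0$, depending only on $n,d,T,L,x_0,\alpha$, such that for every $m\geqslant m_0$ and every initial guess,
\begin{equation}\label{main}
0\leqslant J(u^m)-\inf_{u\in\mathcal U[0,T]}J(u)\leqslant C_1m^{-\alpha}.
\end{equation}
If $|b|,|\sigma|\leqslant L$, then \eqref{main} holds with $\alpha=1/4$ for the choice $\rho=L$.
\end{theorem}

\begin{proof}
In both cases $\delta$ is a constant multiple of $m^{-\alpha}$. So \eqref{params} and $\delta\leqslant\delta_0$ hold for large $m$. Proposition \ref{prop-error} and Theorem \ref{thm-conv} give
\[
J(u^m)-J_*\leqslant C\big(e^{-m/11}+\delta+\delta^{-1}\tau(\rho)^2\big).
\]
In the bounded case $\tau(\rho)=0$. In the general case, use $\tau(\rho)\leqslant C_r\rho^{-r}$ with $r=\alpha/(1/4-\alpha)$, which gives $\tau(\rho)\leqslant C_rm^{-\alpha}$.
\end{proof}

\begin{remark}
The number of iterations need not be fixed in advance. Restart the algorithm with $m=m_0,2m_0,4m_0,\dots$ and keep the best control found. After a total of $m'\geqslant m_0$ iterations, the last completed run has length at least $m'/4$. This gives one sequence of admissible controls whose costs decrease to $J_*$ at the rate \eqref{main}. The mesh in Step 3 depends on $w^m$, and we do not estimate it.
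\end{remark}

So far we have used only the size of the error $e$ in \eqref{prec}. Its conditional mean is zero, and this nearly doubles the exponent in the following case. Write $J(x;u)$ for the cost with initial state $x$, and $V(x)=\inf_uJ(x;u)$.

\begin{assumption}\label{A2}
(i) The coefficients $b$ and $\sigma$ do not depend on $x$. The functions $f(t,\cdot,u)$ and $\Phi$ have $L$-Lipschitz gradients.

(ii) There are $l\in\R^n$ and $K\geqslant0$ such that $V(x_0+x)\geqslant V(x_0)+l\cdot x-K|x|^2$ for all $x\in\R^n$.
\end{assumption}

\begin{theorem}\label{thm-fast}
Let Assumptions \ref{A1} and \ref{A2} hold. Run Algorithm \ref{alg} with
\[
\rho=L,\qquad\delta=\eps=12\rho^2\sqrt{T/m},\qquad\kappa=\eps\sqrt{c_0^{-1}\log m}.
\]
There are $C_2$ and $m_0$, depending only on $n,d,T,L,x_0,K$, such that for every $m\geqslant m_0$ and every initial guess,
\[
0\leqslant J(u^m)-\inf_{u\in\mathcal U[0,T]}J(u)\leqslant C_2\sqrt{\frac{\log m}{m}}.
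\]
\end{theorem}

\begin{proof}
Here $C$ may also depend on $K$. For large $m$ we have $\eps\leqslant\kappa\leqslant1$ and $\bar\eps^{\,2}=\eps^2+\eps/m\leqslant C\eps^2$. Moreover $\tau(\rho)=0$, and every state process below has norm $\|\cdot\|_*$ at most $C$.

Suppose that $X'\preceq_wX''$, and let $u$ be the first component of $w$. Then
\[
f(t,\Xi+e,u)\leqslant f(t,\Xi,u)+f_x(t,\Xi,u)\cdot e+\tfrac L2|e|^2.
\]
The middle term has mean zero by \eqref{prec}, and the same argument applies to $\Phi$. Treating the two remainders in \eqref{prec} by \eqref{costlip}, we get
\begin{equation}\label{second}
\cC(X'',u)\leqslant\cC(X',u)+C\kappa.
\end{equation}

Fix $v\in\mathcal U[0,T]$, choose $w'$ as in \eqref{approx}, and apply Lemma \ref{lem-transfer}(b). Now $\pi$ does not depend on $x$, so the penalty in $\hJ(w')$ is at most $\eps^2/\delta=\eps$. By \eqref{second}, \eqref{approx} and \eqref{costlip},
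\[
\hJ_*\leqslant\cC(\hX,u')+\eps\leqslant\cC(S^{w'},u')+C\kappa\leqslant J(v)+C\kappa.
\]
Hence $\hJ_*\leqslant V(x_0)+C\kappa$.

Next apply Lemma \ref{lem-transfer}(a) to $w^m$. Put $u=\mathcal Rw^m$ and $a=\E\int_0^T\pi(t,\hX,w^h)\dd t$. Then $\|X^u-S^{w^h}\|_*^2\leqslant Ca$. By \eqref{costlip}, \eqref{second} and Young's inequality,
\[
\cC(X^u+y,u)\leqslant\cC(\hX,u)+C\sqrt a+C\kappa\leqslant\hJ(w^h)+C\kappa.
\]
The dynamics are translation invariant and $y$ is a function of the seed. So the left-hand side is the average of $J(x_0+y;u)$ over the seed. With Theorem \ref{thm-conv} we conclude that
\begin{equation}\label{shifted}
\E\,J(x_0+y;u)\leqslant V(x_0)+C\kappa.
\end{equation}

It remains to remove $y$. For a fixed seed, consider
\[
\varphi(x)=J(x_0+x;u)-V(x_0)-l\cdot x+K|x|^2.
\]
This function is nonnegative by Assumption \ref{A2}(ii). Its gradient is $K'$-Lipschitz, where $K'=(1+T)L+2K$. Hence $|\nabla\varphi|^2\leqslant2K'\varphi$, and
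\[
\varphi(0)\leqslant\varphi(y)+|\nabla\varphi(y)||y|+\tfrac12K'|y|^2\leqslant2\varphi(y)+K'|y|^2.
\]
Average over the seed. Since $\E y=0$ and $\E|y|^2=2n\kappa$, estimate \eqref{shifted} gives $\overline J(u)-V(x_0)\leqslant C\kappa$.
\end{proof}

\begin{remark}\label{rem-ae}
Under Assumption \ref{A2}(i), the function $V(x)-\frac12(1+T)L|x|^2$ is concave, and $|V(x)|\leqslant C(1+|x|^2)$. By Alexandrov's theorem, $V$ has a second-order expansion at almost every point. So (ii) holds for almost every $x_0$.

A drift $b_1(t)x+b_2(t,u)$ with bounded $b_1$ is reduced to (i) by multiplying the state by the inverse of the fundamental matrix of $\dot x=b_1(t)x$. The algorithm is then run in the new variables. This covers the class of \cite[Theorem 3.10]{JX}, where $V$ is a quadratic polynomial and (ii) holds at every $x_0$. On that class itself, our bound is weaker than theirs by the logarithmic factor.
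\end{remark}

We end with the example announced in the introduction.

\begin{example}\label{ex}
Let $U\subset\R^k$ be compact and not convex. Take a point $z\notin U$ in the convex hull of $U$, a point $u_0\in U$ nearest to $z$, and put $\nu=z-u_0\ne0$. Since $|v-z|\geqslant|u_0-z|$ for $v\in U$,
\[
2\nu\cdot(v-u_0)\leqslant|v-u_0|^2,\qquad v\in U.
\]
Since $z$ is a convex combination of points of $U$, some $u_1\in U$ satisfies $\nu\cdot(u_1-u_0)\geqslant|\nu|^2$. Let $n=k$, $d=1$, $x_0=0$, $r>0$, and
\[
b=0,\qquad\sigma=u-u_0,\qquad f=-\tfrac12\nu\cdot(u-u_0),\qquad\Phi(x)=r\sqrt{r^2+|x|^2}.
\]
The functions $b,\sigma,f$ are affine, and $\Phi$ is convex with bounded second and third derivatives. So the smoothness and convexity hypotheses of \cite[Theorem 3.6]{JX} hold.

For the constant control $u_0$ the state is $0$, and Peng's adjoint processes are $p=0$, $q=0$ and $P=I_n$. The function \eqref{peng} becomes
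\[
\tfrac12|v-u_0|^2-\tfrac12\nu\cdot(v-u_0)\geqslant\tfrac14|v-u_0|^2.
\]
Its unique minimizer on $U$ is $u_0$. Thus $u_0$ satisfies the maximum principle, and the algorithm of \cite{JX} started at $u_0$ stays there. On the other hand, $\Phi(x)\leqslant\Phi(0)+r|x|$ gives
\[
J(u_1)-J(u_0)\leqslant r\sqrt T\,|u_1-u_0|-\tfrac12T|\nu|^2,
\]
which is negative for small $r$. The costs of the iterates therefore do not converge to $J_*$.

Assuming that an optimal control exists does not help. Take $U=\{0,1\}$, $z=1/2$ and $u_0=0$. The time change $t\mapsto\int_0^tu\dd s$ turns the problem into the minimization of $\E[\Phi(W(\vartheta))-\vartheta/4]$ over stopping times $\vartheta\leqslant T$. An optimal stopping time $\vartheta^*$ exists, and $1_{\{t<\vartheta^*\}}$ is an optimal control.

In this example $b$ and $\sigma$ are bounded. By Theorem \ref{thm-main}, Algorithm \ref{alg} approaches $J_*$ at the rate $m^{-1/4}$ from every initial guess.
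\end{example}

\end{document}
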